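\documentclass[11pt,onecolumn]{article}
\usepackage[top=1in,bottom=1in,left=0.75in,right=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}

\title{A Short Proof of the Steady-State Error Bound\\ for Heterogeneous Mean-Field Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Ying on heterogeneous systems of $M$ agents. Under bounded-rate, smoothness, occupancy stability and occupancy robustness conditions, the stationary occupancy measure has mean-square distance $O(1/M)$ from the quenched mean-field equilibrium. With an equilibrium regularity condition, the same holds for the annealed equilibrium. The proof applies Rolle's theorem to one real function of two real variables. It uses no Stein function, no Poisson equation and no differentiation of an improper integral, and it gives an explicit constant. It also shows that the stability condition can be dropped when the chain is irreducible on the full product state space.
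\end{abstract}

\section*{\normalsize The Role of Generative AI (GenAI)}
This paper was written by an AI system (Claude). Its proofs have not been checked by a human or by a proof assistant.

\section{Introduction}

The equilibrium of a mean-field model is often used in place of the stationary distribution of a large stochastic system. For homogeneous systems with a globally asymptotically stable and locally exponentially stable mean-field model, \cite{Yin_16} bounded the mean-square error of this substitution by $O(1/M)$. For heterogeneous systems, \cite{AllGas_22} treated finite time horizons, and \cite{Yin_26a} obtained the steady-state bound under stability and robustness conditions on the occupancy dynamics. The sequel \cite[Proposition 1]{Yin_26b} covers weighted occupancies, under stronger conditions, by the same method. This paper reproves the main theorem of \cite{Yin_26a}. The proof is simpler than those of \cite{Yin_26a,Yin_26b} in two respects.

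\begin{itemize}
\item \textbf{Stein function versus finite sum.}
Both earlier proofs define a Stein function on the full state space as an integral over $[0,\infty)$, derive its Poisson equation, and differentiate it twice under the integral sign. The last step needs justification, since the robustness condition bounds integrals without supplying a dominating function. We do not construct this function. We work with a finite sum of functions of the mean-field solution at a finite time, whose smoothness is immediate.

\item \textbf{Generator expansion versus Rolle's theorem.}
The earlier proofs then expand the generator applied to the Stein function and bound a Taylor remainder for each transition. We average over the stationary state and its next jump at the outset. Stationarity then says that a real function on $[0,1]$ has equal values at its endpoints, and Rolle's theorem bounds its slope.
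\end{itemize}

The ingredients come from earlier work. Pairs of equally distributed random variables go back to Stein \cite{Ste_86}, and R\"ollin \cite{Rol_08} observed that they need not be exchangeable. Bonis \cite{Bon_15}, building on \cite{LedNouPec_15}, avoids the Stein equation in diffusion approximation by running the limiting semigroup from the stationary law and using two consecutive states of the chain. Our argument can be viewed as an elementary counterpart for a deterministic limit. Propagating a test function along the mean-field flow is also standard \cite{KolLiYan_11,Gas_17,AllGas_22}; in this way \cite{CohHuf_25} recovers the homogeneous steady-state bound from a uniform-in-time estimate under exponential stability. From \cite{Yin_26a} we keep the product-rule estimate through which robustness enters and the passage from the quenched to the annealed bound. Both are proved below.

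\subsection{Main Result}
Let $X_{\nu_M}(\infty)$ be the stationary occupancy measure and $x^*_{\nu_M}$ the quenched equilibrium. Under conditions A1--A5 of \cite{Yin_26a}, recalled in Section~\ref{sec:main}, we show that for every $M$,
\[
\E\left[\|X_{\nu_M}(\infty)-x^*_{\nu_M}\|^2\,\middle|\,\nu_M\right]\le\frac{5cC_1}{M},
\]
where $cM$ bounds the total transition rate and $C_1$ is the robustness constant. Under the additional regularity condition A6, the error with respect to the annealed equilibrium is also $O(1/M)$. These two statements contain the whole of \cite[Theorem 1]{Yin_26a}. When the chain is irreducible on the full product state space, they hold without the stability condition A4.

\section{Models}

We use the models and notation of \cite{Yin_26a}. Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathcal P$ is the probability simplex in $\mathbb R^n$, which has vertices $e_1,\dots,e_n$ and diameter at most $\sqrt2$.

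\subsection{Heterogeneous $M$-agent CTMC}
The agents have parameters $\theta_1,\dots,\theta_M$, drawn independently from a distribution $\nu$, with empirical distribution $\nu_M$. Given the parameters, $W(t)=(W_1(t),\dots,W_M(t))$ is an irreducible continuous-time Markov chain (CTMC) on a set $\mathcal W\subseteq\{e_1,\dots,e_n\}^M$, with generator $G_M$. From state $w$, it jumps by $\Delta_r(w)$ at rate $q_r(w)$, where $r$ ranges over the available transitions. For $w\in\mathcal P^M$ put $X(w)=\frac1M\sum_m w_m$, and let $X_{\nu_M}(\infty)$ denote the value of $X$ at a stationary state.

The drift is assumed to have the mean-field form
\begin{equation}\label{eq:drift}
\sum_r q_r(w)\Delta_r(w)=f_{\nu_M}(w)\quad(w\in\mathcal W),
\qquad
f_{\nu_M}(w):=\bigl(f(w_m,\psi(X(w));\theta_m)\bigr)_{m=1}^M,
\end{equation}
for a given vector field $f$ and interaction map $\psi$. These define $f_{\nu_M}$ on all of $\mathcal P^M$.

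\subsection{Heterogeneous Mean-Field Models}

\subsubsection{Quenched Mean-Field System}
The quenched system is the equation $\dot w=f_{\nu_M}(w)$, which evolves in $\mathcal P^M$. Its solution from $\hat w$ is $w_{\nu_M}(t;\hat w)$ and its equilibrium is $w^*_{\nu_M}\in\mathcal P^M$. The corresponding occupancies are
\[
x_{\nu_M}(t;\hat w)=X(w_{\nu_M}(t;\hat w))
\qquad\text{and}\qquad
x^*_{\nu_M}=X(w^*_{\nu_M}).
\]

\subsubsection{Annealed Mean-Field System}
The annealed system has $\nu$ in place of $\nu_M$. We need only its equilibrium occupancy $x^*=\int w^*(\theta)\,\nu(d\theta)$, where $w^*(\theta)\in\mathcal P$ and $f(w^*(\theta),\psi(x^*);\theta)=0$ for all $\theta$.

\section{Main Results}\label{sec:main}

The conditions below are those of \cite{Yin_26a}. All their constants are independent of $M$ and of the realized parameters.

\begin{assum} The system satisfies the following.
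\begin{itemize}
\item \textbf{A1 - Bounded transition-rate condition.} $\sum_r q_r(w)\le cM$ for all $w\in\mathcal W$, where $c>0$.
\item \textbf{A2 - Bounded jump condition.} At most $\tilde c$ agents change state in one transition.
\item \textbf{A3 - Smoothness condition.} $f$ and $\psi$ are $C^2$ in their state arguments, with uniformly bounded first and second derivatives.
\end{itemize}
\end{assum}

As usual, $C^2$ on a closed domain means $C^2$ on a neighborhood of it. We use one textbook fact: the flow of a $C^2$ vector field on an open subset of Euclidean space is $C^2$ jointly in time and initial condition \cite[Theorem 6.1]{Tes_12}. Below, $\nabla$ denotes the derivative in the initial condition.

\begin{theorem}[Steady-State Approximation Error]\label{thm:main}
Assume A1--A3 and the following two conditions.
\begin{itemize}
\item \textbf{A4 - Occupancy stability.} For all $\hat w\in\mathcal P^M$,
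\[
\int_0^\infty\|x_{\nu_M}(t;\hat w)-x^*_{\nu_M}\|^2\,dt\le C_0 .
\]
\item \textbf{A5 - Occupancy robustness.} For all $\hat w\in\mathcal P^M$ and all jump vectors $\Delta$ of the CTMC,
\[
\int_0^\infty\|\nabla x_{\nu_M}(t;\hat w)[\Delta]\|^2\,dt\le\frac{C_1}{M^2},
\qquad
\int_0^\infty\|\nabla^2x_{\nu_M}(t;\hat w)[\Delta,\Delta]\|\,dt\le\frac{C_1}{M^2}.
\]
\end{itemize}
Then
\begin{equation}\label{eq:quenched}
\E\left[\|X_{\nu_M}(\infty)-x^*_{\nu_M}\|^2\,\middle|\,\nu_M\right]\le\frac{5cC_1}{M}.
\end{equation}
Suppose that the next condition holds as well.
\begin{itemize}
\item \textbf{A6 - Equilibrium regularity.} For some distance $\|\cdot\|_{\mathcal D}$ on parameter distributions,
\[
\E\|\nu_M-\nu\|_{\mathcal D}^2=O(1/M)
\qquad\text{and}\qquad
\|x^*_{\nu_M}-x^*\|\le L\|\nu_M-\nu\|_{\mathcal D}.
\]
\end{itemize}
Then $\E\|X_{\nu_M}(\infty)-x^*\|^2=O(1/M)$.
\end{theorem}

\begin{proof}
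Fix the parameters and let $W$ be a stationary state. Given $W$, let $\Delta$ equal $\Delta_r(W)$ with probability $q_r(W)/(cM)$ and $0$ otherwise, which A1 allows. This is one step of the uniformized chain $I+G_M/(cM)$, so $W+\Delta$ has the same law as $W$. By \eqref{eq:drift}, $f_{\nu_M}(W)=cM\,\E[\Delta\mid W]$.

Put $u(t,w)=x_{\nu_M}(t;w)-x^*_{\nu_M}$ and
\[
H(s,t)=\E\|u(t,W+s\Delta)\|^2,\qquad 0\le s\le1,\quad t\ge0 .
\]
Here $W+s\Delta\in\mathcal P^M$ by convexity, and $H$ is $C^2$ because the expectation is a finite sum. The error to be bounded is $H(0,0)$.

\emph{Drift.} Differentiating $u(t+\varepsilon,w)=u(t,w_{\nu_M}(\varepsilon;w))$ at $\varepsilon=0$ gives $\partial_tu=\nabla u[f_{\nu_M}]$. Hence
\begin{equation}\label{eq:one}
\partial_tH(0,t)=2cM\,\E\bigl\langle u(t,W),\nabla u(t,W)[\Delta]\bigr\rangle=cM\,\partial_sH(0,t).
\end{equation}

\emph{Stationarity.} Since $H(0,t)=H(1,t)$, Rolle's theorem shows that $\partial_sH(\cdot,t)$ vanishes somewhere in $(0,1)$. Hence
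\begin{equation}\label{eq:two}
|\partial_sH(0,t)|\le\int_0^1|\partial_s^2H(s,t)|\,ds .
\end{equation}

\emph{Robustness.} We have $\partial_s^2H=2\E\bigl[\|\nabla u[\Delta]\|^2+\langle u,\nabla^2u[\Delta,\Delta]\rangle\bigr]$, with $u$ and its derivatives evaluated at $(t,W+s\Delta)$. Since $\|u\|\le\sqrt2$, applying A5 to each value of $(W,\Delta)$ gives, for every $s$,
\begin{equation}\label{eq:three}
\int_0^\infty|\partial_s^2H(s,t)|\,dt\le\frac{2(1+\sqrt2)C_1}{M^2}\le\frac{5C_1}{M^2}.
\end{equation}

By \eqref{eq:one}--\eqref{eq:three}, for every $T>0$,
\[
H(0,0)-H(0,T)\le cM\int_0^1\!\int_0^T|\partial_s^2H(s,t)|\,dt\,ds\le\frac{5cC_1}{M}.
\]
By A4 the nonnegative function $H(0,\cdot)$ is integrable, so $\inf_{T>0}H(0,T)=0$. This proves \eqref{eq:quenched}. Averaging over the parameters now gives
\begin{equation}\label{eq:annealed}
\E\|X_{\nu_M}(\infty)-x^*\|^2\le\frac{10cC_1}{M}+2\,\E\|x^*_{\nu_M}-x^*\|^2,
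\end{equation}
and the last term is $O(1/M)$ under A6.
\end{proof}

The proof of the theorem is complete, and it depends on nothing that follows. It did not use A2 or the uniform bounds in A3. From A4 it used only that the integral is finite for each $\hat w\in\mathcal W$, and on the full state space this is automatic.

\begin{corollary}[Robustness Suffices]\label{cor:robust}
If $\mathcal W=\{e_1,\dots,e_n\}^M$, then Theorem~\ref{thm:main} holds without A2 and A4.
\end{corollary}

\begin{proof}
Fix $w\in\mathcal W$ and write $w^*=w^*_{\nu_M}$. By irreducibility, $w-v$ is a sum of jump vectors for every $v\in\mathcal W$. Since $w^*$ is a convex combination of such $v$, we can write $w-w^*=\sum_ia_i\Delta_i$ with finitely many jump vectors $\Delta_i$. As $u(t,w^*)=0$,
\[
u(t,w)=\sum_ia_i\int_0^1\nabla u\bigl(t,w^*+s(w-w^*)\bigr)[\Delta_i]\,ds .
\]
By Minkowski's inequality and the first bound in A5, the $L^2(0,\infty)$ norm of $u(\cdot,w)$ is at most $\sum_i|a_i|\sqrt{C_1}/M$, which is finite.
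\end{proof}

\begin{remark}
The second bound in A5 cannot be dropped, so every proof of the theorem has to use it. Let the agents flip independently between $0$ and $1$ at rate one, and take $f(w)=1-w-w^2$ for $w\in[0,1]$, which matches the drift at $0$ and $1$. Then A1--A3 hold, and $f'\le-1$ gives A4 and the first bound in A5. However, the equilibrium is $(\sqrt5-1)/2$, while the stationary occupancy has mean $1/2$ for every $M$.
\end{remark}

\section{Application: A Heterogeneous SIS Model}

Corollary~\ref{cor:robust} also removes the stability lemma from the example of \cite{Yin_26a}. The calculations that remain are condensed from that paper. Let the $\theta_m$ be uniform on $[0,1]$ and let $\alpha>0$. Agent $m$ recovers at rate one and becomes infected at rate $\alpha+\theta_mX$, where $X$ is the infected fraction. We record only the infected coordinate of each agent, which changes the norms above by a factor of $\sqrt2$.

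\subsection{Mean-Field Models and Mean-Field Equilibrium}
The quenched system is
\[
\dot w_m=(1-w_m)(\alpha+\theta_m\bar w)-w_m,
\]
where a bar denotes the average over $m$. Let $\phi(\theta,z)=(\alpha+\theta z)/(1+\alpha+\theta z)$. On $[0,1]^2$, this function takes values in $[0,1]$ and is Lipschitz in $z$ with constant $a=(1+\alpha)^{-2}<1$. The equilibria are therefore the unique solutions in $[0,1]$ of
\[
x^*_{\nu_M}=\frac1M\sum_m\phi(\theta_m,x^*_{\nu_M})
\qquad\text{and}\qquad
x^*=\E\,\phi(\theta_1,x^*).
\]
It follows that $(1-a)|x^*_{\nu_M}-x^*|\le\bigl|\frac1M\sum_m\phi(\theta_m,x^*)-x^*\bigr|$. The summands are independent, lie in $[0,1]$ and have mean $x^*$, so
\begin{equation}\label{eq:sis}
\E|x^*_{\nu_M}-x^*|^2\le\frac{1}{4(1-a)^2M}.
\end{equation}

\subsection{Verifying the assumptions of Corollary~\ref{cor:robust}}
The chain is irreducible on $\{0,1\}^M$, A1 holds with $c=1+\alpha$, and A3 is clear. Each jump vector $\Delta$ is a signed unit vector. The variations $y=\nabla w_{\nu_M}[\Delta]$ and $v=\nabla^2w_{\nu_M}[\Delta,\Delta]$ satisfy
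\[
\dot y=J(t)y,\quad y(0)=\Delta,
\qquad\qquad
\dot v=J(t)v+b,\quad v(0)=0,
\]
where
\[
(J(t)y)_m=-(1+\alpha+\theta_m\bar w)y_m+\theta_m(1-w_m)\bar y,
\qquad
b_m=-2\theta_my_m\bar y .
\]
The matrix $J(t)$ has nonnegative off-diagonal entries and column sums at most $-\alpha$. Its propagator from time $\tau$ to time $t\ge\tau$ is thus nonnegative, with $\ell^1$ operator norm at most $e^{-\alpha(t-\tau)}$. Hence $\|y(t)\|_1\le e^{-\alpha t}$ and $\|b(t)\|_1\le2e^{-2\alpha t}/M$. Together with variation of constants for $v$, this gives
\[
\int_0^\infty|\bar y|^2\,dt\le\frac1{2\alpha M^2},
\qquad
\int_0^\infty|\bar v|\,dt\le\frac1{\alpha M}\int_0^\infty\|b\|_1\,dt\le\frac1{\alpha^2M^2}.
\]
So A5 holds, and Corollary~\ref{cor:robust} gives the quenched $O(1/M)$ bound. The annealed bound follows from \eqref{eq:annealed} and \eqref{eq:sis}.

\section{Conclusion}

This paper derived the steady-state error bound of \cite{Yin_26a}, under the original conditions, from three properties of one scalar function. The drift relates its two partial derivatives, stationarity makes its endpoint values equal, and robustness bounds its curvature. Stability enters only qualitatively, and it need not be assumed when the chain is irreducible on the full product state space.

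\end{document}
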